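# Conditions for Stably Assisted Large-Sample Majorization in Terms of All Monotone α-z Relative Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an operational interpretation of the $\alpha$-$z$ relative entropies on their entire data-processing range, including $\alpha>1$. It applies to any two pairs of finite-dimensional quantum states, provided that the two input states are distinct. The task is exact conversion of one pair into the other, assisted by an auxiliary pair of pure states which is consumed. The output must be insensitive, to first order, to every perturbation of the auxiliary register. We show that all the $\alpha$-$z$ relative entropies in this range are ordered, in both orders of their arguments, if and only if $O(\log^2 n)$ copies of a fixed pair of distinct non-orthogonal pure states suffice to convert $n$ copies. In general they give the exact exponent of the best auxiliary overlap, as well as the optimal conversion rate with sublinear assistance. No open set of parameters can be omitted. The method, a decomposition of tensor powers into flat pieces, also gives sufficient and almost necessary conditions for unassisted large-sample majorization of parities.

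## 1. Introduction

A pair of quantum states $(\rho,\sigma)$ *majorizes* a pair $(\rho',\sigma')$ if some channel $\mathcal C$ satisfies
$$\mathcal C(\rho)=\rho',\qquad \mathcal C(\sigma)=\sigma'.\tag{1}$$
It does so *in large samples* if the same holds for the $n$-th tensor powers whenever $n$ is large. All Hilbert spaces in this paper are finite dimensional.

Every tensor-additive quantity that satisfies the data-processing inequality (DPI) gives a necessary condition for large-sample majorization. A prominent family of such quantities consists of the $\alpha$-$z$ relative entropies [4, 10],
$$D_{\alpha,z}(\rho\|\sigma)=\frac{\log Q_{\alpha,z}(\rho,\sigma)}{\alpha-1},\qquad Q_{\alpha,z}(\rho,\sigma)=\Big\|\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{2z}}\Big\|_{2z}^{2z}.\tag{2}$$
Here $\|\cdot\|_p$ is the Schatten norm and powers are taken on supports. For $\alpha>1$ the value is $\infty$ unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, which we write as $\rho\ll\sigma$. By work culminating in [23] (see also [5, 8]), the DPI holds for $\alpha>0$, $\alpha\ne1$ precisely on $R=R_-\cup R_+$, where
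$$R_-=\{0<\alpha<1,\ z\ge\max\{\alpha,1-\alpha\}\},\qquad R_+=\{\alpha>1,\ \max\{\alpha/2,\alpha-1\}\le z\le\alpha\}.\tag{3}$$

Verhagen, Tomamichel and Haapasalo [21] found the first task in which $\alpha$ and $z$ play independent roles. Under non-degeneracy assumptions, the parameters in $R_-$ govern large-sample and catalytic majorization of pairs of classical-quantum states with pure components, such as flat states. The range $R_+$ does not appear there, and non-commuting states of full rank are not covered.

Their conditions cannot be extended to general pairs just by adding $R_+$. Each $D_{\alpha,z}$ takes the same value on a pair and on its transpose, whereas Roy [17] has constructed additive monotone divergences that separate the two. The aim of this work is to identify transformations that the full family does govern.

We let the channel consume an auxiliary pair of pure states. A *hint* is a pair of unit vectors $(\psi,\phi)$ in some Hilbert space, and its *overlap* is $|\langle\psi|\phi\rangle|$. We say that $(\rho,\sigma)$ *stably majorizes* $(\rho',\sigma')$ with this hint if there is a channel $\mathcal C$ such that, for unit vectors $\xi$,
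$$\mathcal C(\rho\otimes|\xi\rangle\langle\xi|)=\rho'+O(\|\xi-\psi\|^2),\qquad \mathcal C(\sigma\otimes|\xi\rangle\langle\xi|)=\sigma'+O(\|\xi-\phi\|^2).\tag{4}$$
Thus the conversion is exact for the correct hint, and a miscalibration of the hint has no effect to first order. Overlap $1$ gives (1), and overlap $0$ permits every conversion.

The exponent $2$ in (4) is the only intermediate choice. An error of first order is automatic for an exact conversion, while an error smaller than second order makes the hint useless (Lemma 8).

**Theorem 1.** *Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs of states with $\rho\neq\sigma$, and fix a hint $(\psi,\phi)$ with overlap strictly between $0$ and $1$. The following are equivalent.*

(i) *$D_{\alpha,z}(\rho\|\sigma)\ge D_{\alpha,z}(\rho'\|\sigma')$ and $D_{\alpha,z}(\sigma\|\rho)\ge D_{\alpha,z}(\sigma'\|\rho')$ for all $(\alpha,z)\in R$.*

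(ii) *There are $k_n=O(\log^2n)$ such that, for every $n$, $(\rho^{\otimes n},\sigma^{\otimes n})$ stably majorizes $(\rho'^{\otimes n},\sigma'^{\otimes n})$ with the hint $(\psi^{\otimes k_n},\phi^{\otimes k_n})$.*

(iii) *The same holds for some $k_n=o(n)$.*

In (ii) and (iii), the vector $\xi$ in (4) ranges over the whole hint register. The theorem has no assumption on supports or commutativity, and it includes the cases of equality in (i). The relative entropies with $\alpha>1$ are infinite on the hint, yet they still constrain the conversion.

When (i) fails, the required overlap decays exponentially or vanishes, and we compute the exponent (Theorem 2). We also find the optimal conversion rate (Theorem 3), show that the family of conditions is minimal (Theorem 4), and characterize its mixtures axiomatically on states of full rank (Theorem 5). Theorem 6 concerns parities and needs no hint.

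For commuting states of full rank, (i) is the Rényi order of Mu, Pomatto, Strack and Tamuz [13]. For the non-parallel input pairs of [21], the inequalities with $\alpha>1$ are void and (i) is the condition found there. For $\alpha>1$, the sandwiched line $z=\alpha$ has operational meanings in hypothesis testing [12] and relative submajorization [15]. See also [18] for the maximal Rényi relative entropy of order $\alpha>2$. We know of no earlier task that singles out the two-dimensional region $R_+$.

Our proof starts from Uhlmann's Gram matrix argument [20]. It turns (4) into a problem about the interference term between two channels, an object studied by Oi [14] and Åberg [1]. We solve that problem by cutting tensor powers into flat pieces. This combines the eigenvalue counting familiar from [9] with a singular value decomposition, which takes the place of Jordan's Lemma in [21].

Section 2 states the remaining results, and Section 3 sets up the interference terms. Section 4 determines their cost in large samples. The main results are derived in Section 5.

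## 2. The Main Results

Let $\mathcal D$ be the family of functions
$$\Delta(\rho,\sigma)=\frac{|\alpha-1|}{2z}D_{\alpha,z}(\rho\|\sigma)\quad\text{or}\quad \Delta(\rho,\sigma)=\frac{|\alpha-1|}{2z}D_{\alpha,z}(\sigma\|\rho),\qquad(\alpha,z)\in R.$$
Logarithms are natural. For two pairs of states, put
$$E=\sup\Big(\{0\}\cup\big\{\Delta(\rho',\sigma')-\Delta(\rho,\sigma)\ :\ \Delta\in\mathcal D,\ \Delta(\rho,\sigma)<\infty\big\}\Big).\tag{5}$$
Let $v_n$ be the supremum of the overlaps of hints with which $(\rho^{\otimes n},\sigma^{\otimes n})$ stably majorizes $(\rho'^{\otimes n},\sigma'^{\otimes n})$.

**Theorem 2.** *Let $\rho\ne\sigma$. If $E=\infty$, then $v_n=0$ for all $n$. Otherwise there is a constant $C$, depending on the two pairs, such that*
$$e^{-nE-C\log^2(n+1)}\le v_n\le e^{-nE}\qquad(n\ge1).\tag{6}$$

Call $r\ge0$ *achievable* if, for large $n$, the $n$-th tensor power of $(\rho,\sigma)$ stably majorizes the $\lfloor rn\rfloor$-th tensor power of $(\rho',\sigma')$ with a hint of overlap $e^{-o(n)}$.

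**Theorem 3.** *If $\rho\ne\sigma$, the supremum of the achievable rates is*
$$\inf\left\{\frac{\Delta(\rho,\sigma)}{\Delta(\rho',\sigma')}\ :\ \Delta\in\mathcal D,\ \Delta(\rho,\sigma)<\infty,\ \Delta(\rho',\sigma')>0\right\},\tag{7}$$
*where $x/\infty=0$ and $\inf\emptyset=\infty$.*

Since $Q_{\alpha,z}(\sigma,\rho)=Q_{1-\alpha,z}(\rho,\sigma)$, the second inequality in Theorem 1(i) is needed only on $R_+$. The next result, together with its mirror image under $\rho\leftrightarrow\sigma$, shows that no further open set of conditions is redundant.

**Theorem 4.** *Let $O$ be a non-empty relatively open subset of $R$. There are two pairs of states of full rank such that*
$$D_{\alpha,z}(\rho\|\sigma)>D_{\alpha,z}(\rho'\|\sigma')\ \text{ on }R\setminus O,\qquad D_{\alpha,z}(\sigma\|\rho)>D_{\alpha,z}(\sigma'\|\rho')\ \text{ on }R_+,$$
*but for which the statements in Theorem 1 fail.*

Let $\overline{\mathcal D}$ consist of $\mathcal D$ and its two limit points $\frac12D_{\max}(\rho\|\sigma)=\log\|\sigma^{-1/2}\rho^{1/2}\|_\infty$ and $\frac12D_{\max}(\sigma\|\rho)$.

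**Theorem 5.** *Let $\mathbb D$ be a real-valued tensor-additive function on pairs of states of full rank. The following are equivalent.*

(i) *$\mathbb D(\rho',\sigma')\le\mathbb D(\rho,\sigma)-\log v$ whenever $(\rho,\sigma)$ stably majorizes $(\rho',\sigma')$ with a hint of overlap $v>0$.*

(ii) *$\mathbb D=\int\Delta\,d\mu(\Delta)$ for a positive Borel measure $\mu$ on $\overline{\mathcal D}$ of total mass at most $1$.*

Our last result concerns ordinary majorization. Put $\omega=(\rho+\sigma)/2$ and $X=(\rho-\sigma)/2$. The *$n$-th parity* of $(\rho,\sigma)$ is the pair
$$(\omega^{\otimes n}+X^{\otimes n},\ \omega^{\otimes n}-X^{\otimes n}).$$
Its two states are the uniform mixtures of the $n$-fold products of $\rho$ and $\sigma$ with an even, respectively odd, number of factors $\sigma$. This is the construction of the XOR lemma [22]. Define
$$N_{a,b}(\rho,\sigma)=\|\omega^{-a}X\omega^{-b}\|_{1/(1-a-b)},\qquad(a,b)\in\Sigma:=[0,\tfrac12]^2 .$$

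**Theorem 6.** *If $N_{a,b}(\rho,\sigma)>N_{a,b}(\rho',\sigma')$ on $\Sigma$, then the $n$-th parity of $(\rho,\sigma)$ majorizes that of $(\rho',\sigma')$ for all large $n$. Conversely, if this majorization holds for some $n$, the inequalities hold non-strictly.*

## 3. Mathematical Background

### 3.1. Admissible Maps

We write $\Pi_\sigma$ for the support projection of a positive semidefinite operator $\sigma$, and $\Pi_\sigma^\perp=I-\Pi_\sigma$. Let $\sigma,\sigma'$ be positive semidefinite operators on $\mathcal H_1,\mathcal H_1'$. A finite family of operators $A_j:\mathcal H_1\to\mathcal H_1'$ is *$(\sigma,\sigma')$-admissible* if
$$\sum_jA_j^*A_j\le I,\qquad\sum_jA_j\sigma A_j^*\le\sigma'.\tag{8}$$
In particular, every $A_j$ maps $\operatorname{supp}\sigma$ into $\operatorname{supp}\sigma'$.

Let also $\tau,\tau'$ be positive semidefinite operators on $\mathcal H_2,\mathcal H_2'$. We call $\sigma,\sigma'$ the *left weights* and $\tau,\tau'$ the *right weights*. A linear map $T$ on operators $Z:\mathcal H_2\to\mathcal H_1$ is *admissible* if
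$$T(Z)=\sum_jA_jZB_j^*\tag{9}$$
for a $(\sigma,\sigma')$-admissible family $(A_j)$ and a $(\tau,\tau')$-admissible family $(B_j)$. The *cost* of a linear map is
$$c(T)=\inf\{\lambda>0: T/\lambda\text{ is admissible}\}\in[0,\infty].$$

**Lemma 7.** (a) *On maps of finite cost, $c$ is a seminorm, and it is submultiplicative under composition and tensor products.*

(b) *If all four weights are states, the families in (9) can be chosen to satisfy (8) with equality.*

(c) *If $f$ is a linear functional and $Y=\Pi_{\sigma'}Y\Pi_{\tau'}$, then $Z\mapsto f(Z)Y$ has finite cost.*

*Proof.* (a) Admissible maps are closed under composition, tensor products and multiplication by scalars of modulus at most $1$. They are also closed under convex combinations: multiply both families of each map by the square root of its coefficient, and concatenate.

(b) Put $G=I-\sum_jA_j^*A_j$. The positive operator $\sigma'-\sum_jA_j\sigma A_j^*$ has trace $\operatorname{tr}[G\sigma]$, so it equals $\operatorname{tr}[G\sigma]\,\omega$ for some state $\omega$. Append Kraus operators of $Z\mapsto\operatorname{tr}[GZ]\,\omega$ to $(A_j)$, and zeros to $(B_j)$. This does not change $T$. Then complete $(B_j)$ in the same way.

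(c) The map is a linear combination of maps $Z\mapsto AZB^*$ in which $A$ has range in $\operatorname{supp}\sigma'$ and $B$ has range in $\operatorname{supp}\tau'$. Small multiples of such operators are admissible. ∎

### 3.2. Stability

**Lemma 8.** *The first condition in (4) is equivalent to*
$$\mathcal C(\rho\otimes|\eta\rangle\langle\psi|)=\langle\psi|\eta\rangle\,\rho'\quad\text{for all vectors }\eta.\tag{10}$$
*It implies that the error in trace distance is at most $1-|\langle\psi|\xi\rangle|^2$. If the error is $o(\|\xi-\psi\|^2)$, then the output is $\rho'$ for every $\xi$. The same statements hold for $\sigma$ and $\phi$.*

*Proof.* Assume (4). The choice $\xi=\psi$ gives (10) for $\eta=\psi$. For a unit vector $\eta\perp\psi$, take $\xi=\cos\varepsilon\,\psi+\sin\varepsilon\,\eta$. The term of order $\varepsilon$ is $\mathcal C(\rho\otimes(|\eta\rangle\langle\psi|+|\psi\rangle\langle\eta|))$, and it must vanish. Combining this with the same identity for $i\eta$ gives (10).

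Conversely, assume (10) and write $\xi=\langle\psi|\xi\rangle\psi+\eta$ with $\eta\perp\psi$. Then
$$\mathcal C(\rho\otimes|\xi\rangle\langle\xi|)-\rho'=\mathcal C(\rho\otimes|\eta\rangle\langle\eta|)-\|\eta\|^2\rho'.$$
The right side is a difference of positive operators of trace $\|\eta\|^2=1-|\langle\psi|\xi\rangle|^2\le\|\xi-\psi\|^2$. It is also homogeneous of degree two in $\eta$. The remaining claims follow. ∎

For maps between two pairs of states, the left weights will always be $\sigma,\sigma'$ and the right weights $\rho,\rho'$.

**Proposition 9.** *Let $(\psi,\phi)$ have overlap $v>0$. Then $(\rho,\sigma)$ stably majorizes $(\rho',\sigma')$ with this hint if and only if there is a linear map $T$ such that $vT$ is admissible and*
$$\text{(C1)}\ \ \operatorname{tr}\circ\,T=\operatorname{tr},\qquad\text{(C2)}\ \ T(\rho)=\rho',\qquad\text{(C3)}\ \ T(\sigma)=\sigma'.$$

*Proof.* Choose phases so that $\langle\psi|\phi\rangle=v$. Suppose that $\mathcal C$ satisfies (4) and has Kraus operators $K_j$. The families $A_j=K_j(I\otimes|\phi\rangle)$ and $B_j=K_j(I\otimes|\psi\rangle)$ are admissible. Define $T$ by
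$$vT(Z)=\mathcal C(Z\otimes|\phi\rangle\langle\psi|)=\sum_jA_jZB_j^*.$$
Trace preservation gives (C1), and Lemma 8 gives (C2) and (C3).

Conversely, represent $vT$ by families as in Lemma 7(b). Then $V_A=\sum_jA_j\otimes|j\rangle$ and $V_B=\sum_jB_j\otimes|j\rangle$ are isometries, and (C1) says that $V_B^*V_A=vI$. Hence the assignment
$$u\otimes\phi\mapsto V_Au,\qquad u\otimes\psi\mapsto V_Bu$$
preserves inner products and extends to an isometry on $\mathcal H\otimes\operatorname{span}\{\psi,\phi\}$.

Let $\mathcal C$ first measure whether the hint lies in this span. If it does, apply the isometry and discard the register $j$. Otherwise prepare any fixed state. Then (10) holds for $\eta=\psi$, for $\eta=\phi$ by (C2), and for $\eta$ orthogonal to both. Its counterpart for $\sigma$ follows in the same way from (C3). ∎

In particular, only the overlap of the hint matters, and every overlap smaller than $v_n$ suffices. Replacing $T$ by $Z\mapsto T(Z^*)^*$ exchanges the two families in (9). We may therefore exchange the roles of $\rho$ and $\sigma$ without changing costs.

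## 4. Analyzing the Triples

We first determine the cost of a single linear constraint $T(X)=X'$ in large samples.

### 4.1. Defining the Triples

A *triple* $\mathsf x=(\sigma,X,\tau)$ consists of positive definite weights $\sigma$ on $\mathcal H_1$ and $\tau$ on $\mathcal H_2$, of arbitrary trace, and an operator $X:\mathcal H_2\to\mathcal H_1$. Tensor products are taken componentwise. Put
$$\gamma(\mathsf x\to\mathsf x')=\inf\{c(T):T(X)=X'\},\qquad\|\mathsf x\|_{a,b}=\|\sigma^{-a}X\tau^{-b}\|_{1/(1-a-b)}\quad((a,b)\in\Sigma).$$
These are weighted norms of the kind introduced by Kosaki [11]. They are multiplicative under tensor products and continuous on $\Sigma$.

Consider one-dimensional triples $\mathsf s=(q,x,t)$ and $\mathsf s'=(q',x',t')$ with $x\ne0$. By the Cauchy–Schwarz inequality, the admissible maps are exactly the multiplications by numbers of modulus at most $\min\{1,q'/q\}^{1/2}\min\{1,t'/t\}^{1/2}$. Therefore
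$$\gamma(\mathsf s\to\mathsf s')=\frac{|x'|}{|x|}\max\Big\{1,\frac q{q'}\Big\}^{1/2}\max\Big\{1,\frac t{t'}\Big\}^{1/2}=\max_\Sigma\frac{\|\mathsf s'\|_{a,b}}{\|\mathsf s\|_{a,b}}.\tag{11}$$
Every real affine function $\ell$ on $\Sigma$ equals $\log\|\mathsf s_\ell\|_{a,b}=\log x-a\log q-b\log t$ for a unique one-dimensional triple $\mathsf s_\ell$ with $x>0$. In this notation,
$$\mathsf s_\ell\otimes\mathsf s_{\ell'}=\mathsf s_{\ell+\ell'},\qquad\log\gamma(\mathsf s_\ell\to\mathsf s_{\ell'})=\max_\Sigma(\ell'-\ell).\tag{12}$$

### 4.2. Flat Pieces

Fix a triple $\mathsf x$ with $X\neq0$, and put $h(a,b)=\log\|\mathsf x\|_{a,b}$.

**Lemma 10.** *There is a constant $\kappa$ with the following property. For each $n\ge1$ there are $N\le(n+1)^\kappa$, a decomposition $X^{\otimes n}=\sum_{i=1}^NX_i$, and affine functions $\ell_1,\dots,\ell_N$ such that:*

(a) *for each $i$, an admissible map takes $\mathsf x^{\otimes n}$ to $\mathsf s_{\ell_i}$, and an admissible map takes $\mathsf s_{\ell_i}$ to $\mathsf x_i=(\sigma^{\otimes n},X_i,\tau^{\otimes n})$;*

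(b) *$\max_i\ell_i\le nh\le\max_i\ell_i+\log N$ on $\Sigma$.*

*Proof.* Let $Q$ and $P$ be eigenprojections of $\sigma^{\otimes n}$ and $\tau^{\otimes n}$, with eigenvalues $q$ and $t$. Take a singular value decomposition
$$QX^{\otimes n}P=\sum_{j=1}^rs_j|e_j\rangle\langle f_j|,\qquad s_1\ge\dots\ge s_r>0.$$
For each $m\in\{1,2,4,\dots\}$ with $m\le r$, let $J=\{j\le r:m\le j<2m\}$, so that $|J|\le m$. For the index $i=(Q,P,m)$, define
$$X_i=\sum_{j\in J}s_j|e_j\rangle\langle f_j|,\qquad\mathsf s_{\ell_i}=(mq,\,ms_m,\,mt).$$
The $X_i$ sum to $X^{\otimes n}$. With $d_k=\dim\mathcal H_k$, there are at most $(n+1)^{d_1+d_2}(1+n\log_2d_1)$ of them.

For the first map in (a), take $A_j=(s_m/s_j)\langle e_j|$ and $B_j=\langle f_j|$ for $j\le m$. For the second, take $A_j=m^{-1/2}(s_j/s_m)|e_j\rangle$ and $B_j=m^{-1/2}|f_j\rangle$ for $j\in J$. In both cases the ratios of singular values are at most $1$, and the $e_j$ and $f_j$ are orthonormal eigenvectors of the weights. This gives (8).

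For (b), put $p=1/(1-a-b)\ge1$. Then
$$\|\mathsf x_i\|_{a,b}\le q^{-a}t^{-b}s_mm^{1/p}=e^{\ell_i(a,b)}\le q^{-a}t^{-b}\|QX^{\otimes n}P\|_p\le\|\mathsf x\|_{a,b}^n.$$
This proves the first inequality, and the triangle inequality gives the second. ∎

Monotonicity of two-weight norms under channels is studied in [24]. The version we need follows from Lemma 10.

**Proposition 11.** *If an admissible map takes $\mathsf x$ to $\mathsf x'$, then $\|\mathsf x'\|_{a,b}\le\|\mathsf x\|_{a,b}$ on $\Sigma$.*

*Proof.* We may assume $X'\ne0$, and hence $X\ne0$. Apply Lemma 10 to both triples, and fix a piece $\mathsf s_{\ell'_j}=(q',x',t')$ of $\mathsf x'^{\otimes n}$. By composition, some admissible map $U$ takes $\mathsf x^{\otimes n}$ to this piece, so $x'=\sum_iU(X_i)$.

Each triple $(q',U(X_i),t')$ is an admissible image of $\mathsf s_{\ell_i}$. By (11), its norm is at most $e^{\ell_i}\le\|\mathsf x\|_{a,b}^n$. Summing over $i$ gives $e^{\ell'_j}\le N\|\mathsf x\|^n_{a,b}$, and so $\|\mathsf x'\|_{a,b}^n\le NN'\|\mathsf x\|_{a,b}^n$. Take $n$-th roots and let $n\to\infty$. ∎

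### 4.3. Finding the Cost in Large Samples

The next lemma extracts every affine minorant of $nh$ at small cost. Its recursion is in the spirit of Alexander's approximation of subadditive functions [2].

**Lemma 12.** *There is a constant $C$ such that $\log\gamma(\mathsf x^{\otimes n}\to\mathsf s_\ell)\le C\log^2(n+1)$ for all $n\ge0$ and all affine $\ell$ with $\ell\le nh$ on $\Sigma$.*

*Proof.* Let $\delta_n$ be the supremum of the left side over such $\ell$, where $\mathsf x^{\otimes0}=(1,1,1)$. By (12), $\delta_0=0$. Passing through any one piece from Lemma 10 shows that $\delta_n\le\max_\Sigma(nh-\ell_1)<\infty$.

Let $n\ge8$ and $k=\lfloor n/8\rfloor$, so that $n/k\le16$. Let $\ell_i$ be the pieces of $\mathsf x^{\otimes k}$, and let $\ell\le nh$. On $\Sigma$ we have
$$\max_i\ell_i\ge\tfrac kn\ell-\kappa\log(n+1).$$
All the $\ell_i$ and $\ell$ are affine, so the minimax theorem gives a probability vector $w$ with
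$$\sum_iw_i\ell_i\ge\tfrac kn\ell-\kappa\log(n+1)\quad\text{on }\Sigma.\tag{13}$$
The affine functions form a three-dimensional space. By Carathéodory's theorem we may assume that at most four of the $w_i$ are non-zero. Put
$$m_i=\lfloor w_in/k\rfloor,\qquad n'=n-k\sum_im_i,\qquad\ell'=\sum_i(w_in/k-m_i)\,\ell_i.$$
Then $0\le n'<4k\le n/2$. Also $\ell'\le n'h$, because $\ell_i\le kh$.

For each $i$, convert $m_i$ blocks of $k$ copies into $\mathsf s_{\ell_i}$. Convert the remaining $n'$ copies into $\mathsf s_{\ell'}$. At logarithmic cost at most $\delta_{n'}$, this produces the triple of the affine function $\frac nk\sum_iw_i\ell_i$. By (12) and (13),
$$\delta_n\le\max_{n'<n/2}\delta_{n'}+16\kappa\log(n+1).$$
After at most $\log_2n$ iterations the index is below $8$, which proves the claim. ∎

**Proposition 13.** *Let $\mathsf x,\mathsf x'$ be triples with $X\ne0$, and let $M=\max_\Sigma\|\mathsf x'\|_{a,b}/\|\mathsf x\|_{a,b}$. There is a constant $C$ such that, for all $n\geq1$,*
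$$M^n\le\gamma(\mathsf x^{\otimes n}\to\mathsf x'^{\otimes n})\le M^ne^{C\log^2(n+1)}.$$

*Proof.* The lower bound is Proposition 11. For the upper bound we may assume $X'\neq0$. Decompose $X'^{\otimes n}=\sum_jX_j'$ by Lemma 10. Each $\ell'_j-n\log M$ is at most $nh$. By Lemma 12, (12) and Lemma 10(a), we can map $X^{\otimes n}$ to $X'_j$ at cost $M^ne^{O(\log^2(n+1))}$, uniformly in $j$. Add these polynomially many maps and use Lemma 7(a). ∎

## 5. Deriving the Main Results

### 5.1. The Upper Bound on the Overlap

We attach two triples to a pair of states, both with $\mathcal H_1=\operatorname{supp}\sigma$ and $\mathcal H_2=\operatorname{supp}\rho$:
$$\mathsf t=(\sigma,\ \sigma^{1/2}\rho^{1/2},\ \rho),\qquad\text{and, if }\rho\ll\sigma,\qquad\mathsf r=(\sigma,\ \rho,\ \rho).$$
Comparison with (2) gives
$$-\log\|\mathsf t\|_{a,b}=\frac{1-\alpha}{2z}D_{\alpha,z}(\rho\|\sigma),\qquad a=\frac12-\frac{1-\alpha}{2z},\quad b=\frac12-\frac{\alpha}{2z},\tag{14}$$
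$$\log\|\mathsf r\|_{a,b}=\frac{\alpha-1}{2z}D_{\alpha,z}(\rho\|\sigma),\qquad a=\frac{\alpha-1}{2z},\quad b=1-\frac{\alpha}{2z}.\tag{15}$$
In both cases $1-a-b=1/(2z)$. The substitution (14) maps $R_-$ onto $[0,\frac12)^2$. The substitution (15) maps $R_+$ onto $\Sigma$ with the edge $a=0$ and the corner $(\frac12,\frac12)$ removed. Both images are dense in $\Sigma$.

The triple $\mathsf t$ is related to (C1) by Petz's transposition [16]. For operators $A_j$ and $B_j$ acting between the respective supports, put
$$\hat A_j=\sigma^{1/2}A_j^*\sigma'^{-1/2},\qquad\hat B_j=\rho^{1/2}B_j^*\rho'^{-1/2}.$$
This exchanges the two inequalities in (8). It is therefore a bijection from $(\sigma,\sigma')$-admissible families to $(\sigma',\sigma)$-admissible ones, and likewise for $\rho$. Moreover,
$$\sum_j\hat A_j\,\sigma'^{1/2}\rho'^{1/2}\,\hat B_j^*=\sigma^{1/2}\Big(\sum_jA_j^*B_j\Big)\rho^{1/2}.\tag{16}$$

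**Proposition 14.** *If $(\rho,\sigma)$ stably majorizes $(\rho',\sigma')$ with a hint of overlap $v>0$, then*
$$\Delta(\rho',\sigma')\le\Delta(\rho,\sigma)-\log v\qquad\text{for all }\Delta\in\mathcal D.$$

*Proof.* Take $T$ from Proposition 9 and represent $vT$ as in (9). Condition (C1) gives $\sum_jA_j^*B_j=vI$. Restrict the families to the supports and transpose them. By (16), the resulting admissible map takes $\sigma'^{1/2}\rho'^{1/2}$ to $v\,\sigma^{1/2}\rho^{1/2}$. Proposition 11 gives $v\|\mathsf t\|_{a,b}\le\|\mathsf t'\|_{a,b}$, which is the claim on $R_-$.

On $R_+$ we may assume $\rho\ll\sigma$, since otherwise $D_{\alpha,z}(\rho\|\sigma)=\infty$. Then $v\rho'=\sum_jA_j\rho B_j^*$ has its range in $\operatorname{supp}\sigma'$, so $\rho'\ll\sigma'$. Restricting to the supports and using Proposition 11 gives $v\|\mathsf r'\|_{a,b}\le\|\mathsf r\|_{a,b}$. Exchanging $\rho$ and $\sigma$ covers the rest of $\mathcal D$. ∎

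### 5.2. Stable Majorization

*Proof of Theorem 2.* Proposition 14, applied to tensor powers, gives the upper bound and the case $E=\infty$. Now assume $E<\infty$.

Call a sequence of linear maps $T_n$, from $n$ input copies to $n$ output copies, *cheap* if $c(T_n)\le e^{nE+C\log^2(n+1)}$ for some $C$ and all $n\ge1$. By Proposition 9, it suffices to find a cheap sequence satisfying (C1)–(C3) for the tensor powers. Write $\rho_n=\rho^{\otimes n}$, and similarly for the other states. Maps on zero copies are the identity on $\mathbb C$.

*Step 1: a cheap sequence satisfying (C1).* Suppose first that $\rho\sigma\ne0$. Then $\rho'\sigma'\ne0$ because $E<\infty$, and (14) gives $\|\mathsf t\|_{a,b}\le e^E\|\mathsf t'\|_{a,b}$ on $\Sigma$. Apply Proposition 13 to the conversion from $\mathsf t'$ to $\mathsf t$. Transpose the resulting families and extend them by zero outside the supports. By (16), we obtain a cheap sequence $\tilde U_n$ with
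$$\operatorname{tr}\tilde U_n(Z)=\operatorname{tr}[\Pi_{\sigma_n}Z\Pi_{\rho_n}].$$
If $\rho\sigma=0$, this holds with $\tilde U_n=0$. In either case put
$$U_n(Z)=\tilde U_n(Z)+\operatorname{tr}[\Pi_{\sigma_n}^\perp Z]\,\rho_n'+\operatorname{tr}[\Pi_{\sigma_n}Z\Pi_{\rho_n}^\perp]\,\sigma_n'.\tag{17}$$
Then $U_n$ preserves the trace.

Both added maps are admissible. For the first, take Kraus operators $K_j$ of $Z\mapsto\operatorname{tr}[Z]\rho_n'$, and set $A_j=K_j\Pi^\perp_{\sigma_n}$ and $B_j=K_j$. For the second, take Kraus operators $L_j$ of $Z\mapsto\operatorname{tr}[Z]\sigma_n'$, and set $A_j=L_j\Pi_{\sigma_n}$ and $B_j=L_j\Pi^\perp_{\rho_n}$. Since $E\ge0$, the sequence $U_n$ is cheap.

*Step 2: adding (C2) when $\rho\ll\sigma$.* Here $\rho'\ll\sigma'$ because $E<\infty$. By (15) and Proposition 13, there is a cheap sequence $V_n$ with $V_n(\rho_n)=\rho'_n$. It need not preserve the trace.

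The single-copy map $P(Z)=\operatorname{tr}[Z]\rho'$ satisfies both (C1) and (C2), and has finite cost by Lemma 7(c). We use it to join the two sequences:
$$W_n=\sum_{k=0}^{n-1}V_k\otimes P\otimes U_{n-k-1}-\sum_{k=1}^{n-1}V_k\otimes U_{n-k}.\tag{18}$$
On the input $\rho_n$, term $k$ of the first sum equals $\rho'_{k+1}\otimes U_{n-k-1}(\rho_{n-k-1})$. For $k<n-1$ it cancels term $k+1$ of the second sum. Hence $W_n(\rho_n)=\rho_n'$.

After composition with the trace, term $k$ of either sum equals $(\operatorname{tr}\circ V_k)\otimes\operatorname{tr}$. Only the term $k=0$ survives, so $W_n$ preserves the trace.

Each of the $2n-1$ terms costs at most $e^{nE+O(\log^2(n+1))}$. Thus $W_n$ is cheap.

*Step 3: adding (C2) when $\rho\not\ll\sigma$.* Let $T_n$ be any cheap sequence satisfying (C1), and replace it by
$$Z\mapsto T_n(Z)+\frac{\operatorname{tr}[\Pi_{\sigma_n}^\perp Z]}{\operatorname{tr}[\Pi_{\sigma_n}^\perp\rho_n]}\,\big(\rho_n'-T_n(\rho_n)\big).$$
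The new map satisfies (C1) and (C2), and its value at $\sigma_n$ is unchanged.

The denominator is at least $\operatorname{tr}[\Pi_\sigma^\perp\rho]>0$. As in Step 1, the map $Z\mapsto\operatorname{tr}[\Pi^\perp_{\sigma_n}Z]\rho'_n$ is admissible, and $Z\mapsto\operatorname{tr}[\Pi^\perp_{\sigma_n}Z]\rho_n$ is admissible from the input pair to itself. The correction therefore costs at most $(1+c(T_n))/\operatorname{tr}[\Pi_\sigma^\perp\rho]$, and the new sequence is cheap.

*Step 4: all three conditions.* Steps 2 and 3 have mirror images for (C3). Suppose that the supports of $\rho$ and $\sigma$ differ. By symmetry we may assume $\sigma\not\ll\rho$. Impose (C2) by Step 2 or Step 3. Then impose (C3) by the mirror image of Step 3, which preserves (C1) and (C2).

Suppose instead that the supports agree. Then so do those of $\rho'$ and $\sigma'$. Step 2 and its mirror image give cheap trace-preserving sequences $W_n$ and $W'_n$ satisfying (C2) and (C3), respectively. Since $\rho\ne\sigma$, there is a linear functional $f$ with $f(\rho)=1$ and $f(\sigma)=0$. The maps
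$$F(Z)=f(Z)\rho',\qquad F'(Z)=(\operatorname{tr}Z-f(Z))\sigma'$$
have finite cost by Lemma 7(c). The sequence $W_{n-1}\otimes F+W'_{n-1}\otimes F'$ is cheap and satisfies (C1)–(C3). ∎

*Proof of Theorem 1.* Condition (i) says that $E=0$. Let $v$ be the overlap of the fixed hint. If $E=0$, then by (6) we can choose $k_n=O(\log^2n)$ with $v^{k_n}<v_n$, and Proposition 9 gives (ii). Clearly (ii) implies (iii). Finally, (iii) gives $v^{k_n}\le v_n\le e^{-nE}$ with $k_n=o(n)$, so $E=0$. ∎

**Remark 15.** If (4) is required only at $\xi=\psi$ and $\xi=\phi$, the proof of Proposition 9 leaves just (C1). The first part of the proof of Proposition 14 and Step 1 then give (6) with $R_-$ in place of $R$. Thus the conditions with $\alpha>1$ are exactly what stability adds.

### 5.3. Optimal Conversion Rate

*Proof of Theorem 3.* If $r$ is achievable, Proposition 14 gives $\lfloor rn\rfloor\Delta(\rho',\sigma')\le n\Delta(\rho,\sigma)+o(n)$. Hence $r$ is at most the infimum (7). The rate $0$ is always achievable.

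Now let $r<p/q$, where $p,q$ are positive integers and $p/q$ is below (7). Then $q\Delta(\rho,\sigma)\ge p\Delta(\rho',\sigma')$ for every $\Delta\in\mathcal D$. Apply Theorem 1 to $(\rho^{\otimes q},\sigma^{\otimes q})$ and $(\rho'^{\otimes p},\sigma'^{\otimes p})$ with $\lfloor n/q\rfloor$ blocks. For large $n$ this produces at least $\lfloor rn\rfloor$ copies. Discarding surplus input and output copies preserves stability. ∎

### 5.4. Minimality of the Family of Relative Entropies

As in [21], which follows Strassen [19], we use the algebra generated by the evaluation functions.

*Proof of Theorem 4.* For positive definite $A,B$ of arbitrary trace, regard $Q_{\alpha,z}(A,B)$ as a function of $(\alpha,z)\in\mathbb R\times(0,\infty)$. It is additive under direct sums, multiplicative under tensor products, and homogeneous of degree one in $(A,B)$. Hence the differences of two such functions form a real unital algebra. We use three of its elements.

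- The function $2^\alpha=Q_{\alpha,z}(2,1)$.
- A function $u=Q_{\alpha,z}(A_0,B_0)$ with $A_0,B_0$ non-commuting. For $\alpha\notin\{0,1\}$ it is strictly decreasing in $z$. Indeed, for non-commuting positive definite $A,B$, the quantity $\operatorname{tr}(B^{s/2}A^sB^{s/2})^{1/s}$ is strictly increasing in $s>0$ [3, 7].
- A function $g=Q_{\alpha,z}(p,q)-1$, where $p\ne q$ are strictly positive probability vectors. It is strictly convex in $\alpha$ and vanishes at $\alpha=0,1$. It therefore has the sign of $\alpha(\alpha-1)$.

Fix $(\alpha_0,z_0)\in O$ and put $u_0=u(\alpha_0,z_0)$. Choose a box $J\times[z_0-\delta,z_0+\delta]$ around this point whose intersection with $R$ lies in $O$, where $J\subset(0,\infty)\setminus\{1\}$. After shrinking $J$, there is $\theta>0$ such that
$$u(\alpha,z_0-\delta)>u_0+\theta,\qquad u(\alpha,z_0+\delta)<u_0-\theta\qquad(\alpha\in J).$$
By monotonicity in $z$, for small $\varepsilon>0$ the function
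$$w=(2^\alpha-2^{\alpha_0})^2+(u-u_0)^2-\varepsilon$$
is positive outside the box. It is negative at $(\alpha_0,z_0)$.

Write $gw=Q_{\alpha,z}(A,B)-Q_{\alpha,z}(A',B')$. Evaluating at $\alpha=1$ and $\alpha=0$ gives $\operatorname{tr}A=\operatorname{tr}A'$ and $\operatorname{tr}B=\operatorname{tr}B'$. Normalizing the four operators to states thus multiplies the difference by a positive factor.

Outside the box, the difference has the sign of $\alpha(\alpha-1)$. For $\alpha>0$ this gives the first family of inequalities in the theorem, and for $\alpha<0$ it gives the second. These strict inequalities also imply $\rho\neq\sigma$. At $(\alpha_0,z_0)$ the inequality is reversed, so Theorem 1(i) fails. ∎

### 5.5. Axiomatic Characterization

We follow the functional-analytic argument of [13] and [6].

*Proof of Theorem 5.* Let $K$ be the disjoint union of three copies of $\Sigma$. For a pair $x$ of states of full rank, define $f_x\in C(K)$ on the three copies by $-\log\|\mathsf t\|_{a,b}$, by $\log\|\mathsf r\|_{a,b}$, and by the mirror image of the latter. Then $f_{x\otimes y}=f_x+f_y$.

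By (14) and (15), a dense subset of $K$ parametrizes $\mathcal D$. The two omitted corners of the last two squares give the remaining members of $\overline{\mathcal D}$. On the omitted edges, every $f_x$ vanishes. Proposition 14 and continuity now show that (ii) implies (i).

Assume (i). Apply it to tensor powers, use Theorem 2, and divide by $n$. This gives
$$\mathbb D(y)-\mathbb D(x)\le\max_K(f_y-f_x).$$
If the two states of $x$ coincide, we first tensor $x$ and $y$ with a pair of distinct states of full rank.

Consequently $f_y-f_x\mapsto\mathbb D(y)-\mathbb D(x)$ is a well-defined additive functional on a subgroup of $C(K)$, dominated by $\max_K$. It extends to the rational span, and by continuity to the closure of that span, which is a real subspace. The Hahn–Banach theorem extends it to $C(K)$ with the same domination. A linear functional dominated by $\max_K$ is positive and unital, so it is integration against a probability measure. Take $x$ to be the trivial pair, and discard the mass on the edges where all the functions vanish. This gives (ii). ∎

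### 5.6. Parities

*Proof of Theorem 6.* Restrict to the supports of $\omega$ and $\omega'$, and consider the triples $(\omega,X,\omega)$ and $(\omega',X',\omega')$. Majorization of the $n$-th parities means that one channel takes $\omega^{\otimes n}$ to $\omega'^{\otimes n}$ and $X^{\otimes n}$ to $X'^{\otimes n}$. Such a channel is an admissible map, so Proposition 11 gives the converse statement.

Assume the strict inequalities. Then $X\ne0$, and $M<1$ in Proposition 13 by compactness. Choose a Hermitian $L$ with $\operatorname{tr}[L\omega]=0$ and $\operatorname{tr}[LX]=1$. For small $\varepsilon>0$, both maps
$$\mathcal E_\pm(Z)=\operatorname{tr}[Z]\,\omega'\pm\varepsilon\operatorname{tr}[LZ]\,X'$$
are channels. They take $\omega$ to $\omega'$ and $X$ to $\pm\varepsilon X'$.

For large $n$, Proposition 13 gives an admissible map taking $X^{\otimes n}$ to $\varepsilon^{-1}X'^{\otimes n}$. Choose its families as in Lemma 7(b), and let $\mathcal C_\pm$ have Kraus operators $(A_j\pm B_j)/2$. Then $\mathcal C_++\mathcal C_-$ is a channel taking $\omega^{\otimes n}$ to $\omega'^{\otimes n}$. Since $X$ and $X'$ are Hermitian,
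$$(\mathcal C_+-\mathcal C_-)(X^{\otimes n})=\frac12\sum_j\big(A_jX^{\otimes n}B_j^*+B_jX^{\otimes n}A_j^*\big)=\varepsilon^{-1}X'^{\otimes n}.$$
Therefore the channel $\mathcal C_+\otimes\mathcal E_++\mathcal C_-\otimes\mathcal E_-$ converts the $(n+1)$-th parities. ∎

## 6. Discussion

A channel realizing (1) satisfies three linear constraints: it preserves the trace, it maps $\rho$ to $\rho'$, and it maps $\sigma$ to $\sigma'$. Each constraint contributes one copy of the square $\Sigma$. Up to limit points, these are the region $R_-$ and the region $R_+$ for the two orders of the arguments. The square itself comes from the one-dimensional computation (11), which accounts for the shape of (3). We have not used the DPI for $D_{\alpha,z}$, and Proposition 14 with $v=1$ recovers it on $R$.

Theorems 1–3 concern exact conversion and exact first-order stability, and both requirements matter. Measuring a hint of overlap $v$ performs any conversion with error $O(v^2)$, and dropping stability removes $R_+$ by Remark 15. The hint cannot be removed in general either. By Theorem 1, every pair of distinct states can be converted into its transpose with polylogarithmic assistance, while [17] gives pairs for which unassisted conversion is impossible for any number of copies.

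Two questions remain. We do not know whether $O(\log^2n)$ in Theorem 1 can be lowered to $O(\log n)$; the second logarithm arises only from the recursion in Lemma 12. It is also open whether Theorem 1 has a single-copy catalytic form, in which the catalyst has full rank and the overlap of the hint is arbitrarily close to $1$.
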